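# Privacy-Constrained Remote Source Coding: Tighter Bounds and the Optimal Leakage at Minimum Rate for Ordered Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder describes a finite memoryless source so that a decoder with side information $Y$ can estimate a public attribute, while an eavesdropper with side information $Z$ learns little about a secret attribute $S$. We give inner and outer bounds to the rate-distortion-leakage region. They are never weaker than those of Kittichokechai and Caire, and each is better by an unbounded amount on a family of examples.

Suppose that $Y$ is less noisy than $Z$, or that $(S,Z)$ is less noisy than $Y$. We then obtain a single-letter formula for the least leakage at the minimum compression rate, at every feasible distortion. Under the same assumption we determine the least value of leakage plus $\mu$ times rate for every $\mu\ge\eta/(1-\eta)$, provided that the channel to $Y$ has contraction coefficient $\eta<1$, and the whole tradeoff for lossless recovery of a function of the data. We also find the whole region for a product of two reversely degraded sources with additive distortion. Two examples show that the inner bound can be loose if the ordering or the restriction on the rate is removed.

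## I. Introduction

Data that are shared for one purpose usually carry information about attributes that should stay private. Information-theoretic models of this conflict go back to Yamamoto [1], and were developed by Sankar et al. [2] and by Villard and Piantanida [3]. Kittichokechai and Caire [4] formulated a general version in which both the public and the secret attribute are hidden from the encoder, and the decoder and the eavesdropper have different side information. They proved inner and outer bounds and showed that these meet when the data $X$ satisfy $X-Y-(S,Z)$ or $X-(S,Z)-Y$. Without such a Markov chain, their bounds leave a gap even if the eavesdropper has no side information.

In this work we improve both bounds. The inner bound of [4] in effect protects the decoder's side information along with the secret, and we remove this cost. The outer bound of [4] has an auxiliary variable that lowers the leakage at no cost in rate, and we show that it must be paid for. This yields exact results with no Markov condition on the secret. For instance, if $Z$ is absent, the least leakage of a rate-optimal Wyner–Ziv code is
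$$\min\,[I(V;S)-I(V;Y)]^+,$$
where the minimum is over the rate-optimal test channels $P_{V|X}$. We do not determine the whole region for every source.

The closest results besides [3], [4] are the following. Asoodeh et al. [5] gave bounds for lossless reconstruction. Chia and Kittichokechai [6] let the encoder observe both the secret and $Y$, and extracted a key from $Y$. The positive part in our inner bound generalizes the one in their Proposition 2. Yachongka and Chou [7] recently treated function computation with leakage measured at the decoder, which corresponds to $Z=Y$.

Our code is the layered scheme of [3], [4] with a sharper analysis. Our converse adjoins an auxiliary observation to the source, an idea used by Wagner and Anantharam [8] and by Gohari and Nair [9]. We take it to be an erasure channel in one proof, a device familiar from [10]. The examples in Section III are in the spirit of the two-letter counterexample of Nair and Yazdanpanah [11] for broadcast channels.

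*Notation:* We write $[a]^+=\max\{a,0\}$ and $a*b=a(1-b)+(1-a)b$, and $h$ denotes the binary entropy function. Otherwise we follow [12].

## II. Secure Remote Source Coding

### A. Problem Formulation

Let $(X^n,Y_p^n,S^n,Y^n,Z^n)$ be i.i.d. on finite alphabets, with $P_X>0$. The public attribute is $Y_p$, and the secret $S$ is the variable $Y_s$ of [4]. Throughout, we write
$$A=(S,Z).$$
The reconstruction alphabet is finite, and $d:\mathcal Y_p\times\hat{\mathcal Y}_p\to[0,\infty)$ is arbitrary. An encoder maps $X^n$ to $W\in\mathcal W$, and a decoder maps $(W,Y^n)$ to $\hat Y_p^n$.

**Definition 1.** A tuple $(R,D,L)$ is *achievable* if for every $\delta>0$ and all large $n$ some code satisfies
$$\frac1n\log|\mathcal W|\le R+\delta,\quad \frac1n\sum_{i=1}^n\mathsf E\,d(Y_{p,i},\hat Y_{p,i})\le D+\delta,\quad \frac1nI(S^n;W,Z^n)\le L+\delta.\tag{1}$$
The closed set of achievable tuples is $\mathcal R$, and $L^*(R,D)=\inf\{L:(R,D,L)\in\mathcal R\}$. ◊

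Our codes are deterministic, and our converses also hold for stochastic encoders.

Let $\mathcal P(R,D)$ be the set of finite-valued $(U,V)$ with $U-V-X-(Y_p,Y,A)$ such that, for some function $g$,
$$I(X;V|Y)\le R,\qquad \mathsf E\,d(Y_p,g(V,Y))\le D.\tag{2}$$
We always assume $D\ge\min_g\mathsf E\,d(Y_p,g(X,Y))$. The least $R$ for which $\mathcal P(R,D)$ is nonempty is the Wyner–Ziv rate $R_0(D)$ [13], the minimum rate without a privacy constraint. Define
$$\Lambda(U,V)=I(S;U,Z)+I(V;A|U)-I(V;Y|U)\tag{3}$$
$$\phantom{\Lambda(U,V)}=I(S;Z)+I(V;A)-I(V;Y)+I(U;Y)-I(U;Z),\tag{4}$$
and, for $R\ge R_0(D)$,
$$L_{\rm in}(R,D)=\min_{\mathcal P(R,D)}\max\{I(S;U,Z),\Lambda(U,V)\},$$
$$L_{\rm low}(R,D)=\min_{\mathcal P(R,D)}\max\{I(S;Z),\Lambda(U,V)\}.$$
It suffices to take $|\mathcal U|\le|\mathcal X|+3$ and $|\mathcal V|\le(|\mathcal X|+3)(|\mathcal X|+2)$; see Appendix A. By compactness the minima are attained, and $R_0$, $L_{\rm in}$, $L_{\rm low}$ are lower semicontinuous. They are also nonincreasing and, by time sharing, convex.

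### B. Results

**Theorem 1 (Inner bound).** *For every source, $\mathcal R$ contains the set $\mathcal R_{\rm in}$ of tuples satisfying*
$$L\ge I(S;U,Z)+\big[I(V;S,Z|U)-I(V;Y|U)\big]^+\tag{5}$$
*for some $(U,V)\in\mathcal P(R,D)$. Equivalently, $L^*\le L_{\rm in}$.*

*Proof:* See Appendix A. The main step is a lower bound on the entropy of the bin indices given $A^n$. ∎

**Remark 1.** The leakage in [4, Theorem 1] is
$$I(S;V,Y)+I(Z;X,S|U)-I(Y;X,S|U)-I(X;Z|V,S,Y)+I(X;Y|S,Z).$$
By the chain rule and the Markov conditions, this equals
$$I(S;Z)+I(V;A|Y)+I(U;Y)-I(U;Z)=\Lambda(U,V)+I(V;Y|A).\tag{6}$$
For every $(U,V)$, it exceeds the right-hand side of (5) by
$$I(U;Y|A)+\min\{I(V;Y|U,A),\,I(V;A|U,Y)\}\ge0.$$
With $V=X$, (5) reads $I(S;U,Z)+[H(X|U,Y)-H(X|U,A)]^+$. This also improves the leakage $I(S;U,Z)+H(X|U,Y)$ of [5, Theorem 3]. ◊

**Theorem 2 (Outer bound).** *Let $J$ be any finite-valued variable jointly distributed with the source. If $(R,D,L)\in\mathcal R$, then for every $\delta>0$ there are a finite-valued $T$ with $T-X-(Y_p,Y,A,J)$, functions $U,V$ of $T$, and a map $g$ such that*
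$$R+\delta\ge I(V;J|Y)+I(T;X|Y,J),\tag{7}$$
$$D+\delta\ge\mathsf E\,d(Y_p,g(V,Y)),\tag{8}$$
$$L+\delta\ge I(S;Z)+\big[I(V;J|Y)-I(T;Y,J|A)+I(U;Y)-I(U;Z)\big]^+.\tag{9}$$
*If $Z$ is a function of $J$, then $U$ can be taken to be a function of $V$.*

*Proof:* See Appendix B. ∎

**Remark 2.** Take $J=A$, and put $\sigma=I(T;X|V,Y,A)$ and $\tau=I(T;Y|V,A)$. By the chain rule, (7) and (9) become
$$R+\delta\ge I(X;V|Y)+\sigma,\qquad L+\delta\ge\max\{I(S;Z),\,\Lambda(U,V)-\tau\}.\tag{10}$$
In [4, Theorem 2], the variable $T$ enters only the leakage bound, which is smallest at $T=X$. That theorem therefore amounts to (2) together with
$$L\ge\Lambda(U,V)-I(X;Y|V,A).\tag{11}$$
Since $\sigma\ge0$ and $\tau\le I(X;Y|V,A)$, the choice $J=A$ already implies it. ◊

We need two notions to state when the bounds meet. An observation $B$ is *less noisy* than $C$ if $I(T;B)\ge I(T;C)$ for every law $P_{TX}$, with $B$ and $C$ generated by the channels $P_{B|X}$ and $P_{C|X}$.

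**Definition 2.** The side information is *ordered* if $Y$ is less noisy than $Z$, or $(S,Z)$ is less noisy than $Y$. ◊

This holds for every secret if $Z=\emptyset$, or if either of $Y,Z$ is a degraded version of the other. It also holds in both classes solved in [4].

The *contraction coefficient* of a channel from $X$ to $Y$ is the least $\eta\ge 0$ such that $I(T;Y)\le\eta I(T;X)$ for all $P_{TX}$. It is at most the largest total variation distance between two rows of the channel; see [14]. In particular, it is less than one if every two inputs share a possible output.

A *coupling* of the source is a joint law with the same marginals $P_{XY_pY}$ and $P_{XA}$. Passing to a coupling changes none of $\mathcal R$, $L_{\rm in}$, $L_{\rm low}$. Call $\eta$ *admissible* if, in some coupling, every channel $P_{Y|X,A=a}$ has contraction coefficient at most $\eta$. The contraction coefficient of $P_{Y|X}$ is always admissible, by the coupling in which $Y-X-A$.

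**Theorem 3 (Optimal leakage).** *Suppose that the side information is ordered.*

*(a) At the minimum rate,*
$$L^*(R_0(D),D)=L_{\rm in}(R_0(D),D).$$

*(b) If $\eta<1$ is admissible and $\mu\ge\eta/(1-\eta)$, then*
$$\min_{R\ge R_0(D)}\{L^*(R,D)+\mu R\}=\min_{R\ge R_0(D)}\{L_{\rm in}(R,D)+\mu R\}.$$

*(c) If $Y_p$ is a function of $X$ and $d$ is Hamming distortion, then $L^*(R,0)=L_{\rm in}(R,0)$ for all $R\ge R_0(0)$.*

*Without the ordering, each left-hand side is still at most the right-hand side, and is at least the same expression with $L_{\rm low}$ in place of $L_{\rm in}$.*

*Proof:* See Appendix C. For (a), we let $J$ reveal $X$ with probability close to one. For (b), we compare $\tau$ with $\sigma$ in (10). ∎

**Remark 3.** Since $L^*\le L_{\rm in}$, part (b) gives $L^*(R,D)=L_{\rm in}(R,D)$ wherever $L_{\rm in}(\cdot,D)$ has a supporting line of slope at most $-\eta/(1-\eta)$. If $X-A-Y$, then $\eta=0$ is admissible, and we recover the whole region of [4, Corollary 2]. ◊

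**Corollary 1.** *Let $Y_p=X$, let $d$ be Hamming distortion, and let the side information be ordered. For every $R\ge H(X|Y)$,*
$$L^*(R,0)=I(S;Z)+\Big[H(X|Y)-H(X|S,Z)-\max_{P_{U|X}}\{I(U;Z)-I(U;Y)\}\Big]^+.$$

*Proof:* Zero distortion forces $H(X|V,Y)=0$. Hence
$$I(V;A)-I(V;Y)=H(X|Y)-I(X;V|A)\ge H(X|Y)-H(X|A),\tag{12}$$
with equality at $V=X$. Thus the stated expression is $L_{\rm low}(R,0)$. Under the ordering, $L_{\rm low}=L_{\rm in}$ (Appendix C), so Theorem 3(c) applies. ∎

The next result does not need the ordering. It covers the product of the two classes solved in [4, Corollaries 1 and 2].

**Theorem 4 (Reversely degraded sources).** *Let the source consist of two independent parts $(X_j,Y_{p,j},S_j,Y_j,Z_j)$, $j=1,2$, with*
$$X_1-Y_1-(S_1,Z_1),\qquad X_2-(S_2,Z_2)-Y_2,$$
*and let $d=d_1(y_{p,1},\hat y_{p,1})+d_2(y_{p,2},\hat y_{p,2})$. Then $\mathcal R=\mathcal R_{\rm in}$.*

*Proof:* See Appendix D. ∎

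### C. Examples

In both examples $Z=\emptyset$ and $d$ is Hamming distortion. A constant $U$ is then optimal in all the bounds. For a given $V$, (5) is $[I(V;S)-I(V;Y)]^+$, (6) is $I(V;S|Y)$, and (11) is $I(V;S|Y)-I(X;Y|S)$.

*(i) Unbounded gaps:* Let $X=(S,K)$, where $S$ and $K$ are independent and uniform on $k$ and $2k$ bits. Let $Y_p=S$, and let $Y$ be $K$ erased with probability $1/2$. At $D=0$, $V$ must determine $S$. Therefore
$$I(V;S)=k,\qquad I(V;Y)=\tfrac12I(V;K),\qquad I(X;V|Y)=k+\tfrac12I(V;K),$$
and $I(V;K)$ can take any value in $[0,2k]$. Theorem 3(c) gives
$$L^*(R,0)=[2k-R]^+,\qquad R\ge k.$$
The bounds of [4] give only $0\le L^*\le k=H(S)$ at every such rate. Thus the outer bound improves by $k$ at $R=k$, and the inner bound improves by $k$ at $R=2k$.

*(ii) Binary source:* Let $X=Y_p$ be a uniform bit. Let $Y$ and $S$ be its outputs through independent channels BEC($e$), $0<e<1$, and BSC($p$). Put $D=e\theta$ with $\theta\in[0,1/2]$, and $\theta_V=\min_xP(x|V)$. A test channel has rate $e(1-\mathsf E h(\theta_V))$ and least distortion $e\,\mathsf E\theta_V$. By strict concavity of $h$, we have $R_0(D)=e(1-h(\theta))$, attained only if $\theta_V=\theta$ almost surely. Theorem 3(a) gives
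$$L^*(R_0(D),D)=\big[1-h(\theta*p)-(1-e)(1-h(\theta))\big]^+.$$
For $e=0.8$ and $p=\theta=0.1$, this is about $0.214$ bit. The bounds of [4] are about $0.162$ and $0.256$ bit.

## III. Multi-Letter Coding

We now show that coding over pairs of letters can beat Theorem 1 outside the scope of Theorems 3 and 4.

### A. Unordered Side Information

**Proposition 1.** *There is a source with $Y_p=X$ and Hamming distortion for which $L^*(R_0(0),0)<L_{\rm in}(R_0(0),0)$.*

*Proof:* Let $X=(\xi,K)$, where $\xi=(\xi_0,\xi_1,\xi_2)$ is uniform on $\mathbb F_2^3$ and $K$ is an independent bit of entropy $11/18$. Let $S=\xi_0$. The observation $Z$ reveals nothing, $(\xi_0,\xi_1)$, or $(\xi_0,\xi_2)$, each with probability $1/3$. The observation $Y$ always reveals $K$, and it reveals $\xi$ with probability $1/3$. These choices are independent of $X$ and known to the respective observer. Then $I(S;Z)=2/3$ and $H(X|Y)-H(X|A)=1/18$.

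For any $U$, put $\alpha=I(U;S|Z)=\frac13I(U;\xi_0)$. Since the bits are independent,
$$I(U;\xi_0,\xi_1)+I(U;\xi_0,\xi_2)\le I(U;\xi_0)+I(U;\xi).$$
Hence $I(U;Z)-I(U;Y)\le\alpha$. By (4) and (12),
$$L_{\rm in}\ge\tfrac23+\min_\alpha\max\{\alpha,\tfrac1{18}-\alpha\}=\tfrac23+\tfrac1{36}.$$

Now apply Theorem 1 to pairs $(X,X')$, with $V=(X,X')$ and
$$U=\xi'+M\xi,\qquad M\xi=(\xi_1+\xi_2,\ \xi_1,\ \xi_0+\xi_1).$$
The matrix $M$ is invertible. An observer of spaces $\mathcal E,\mathcal E'$ of linear forms of $\xi,\xi'$ learns $\dim(\mathcal E\cap\mathcal E'M)$ bits about $U$. For the spaces revealed by $A$, these dimensions are:

| $\mathcal E$ (rows), $\mathcal E'M$ (columns) | $\langle\xi_1+\xi_2\rangle$ | $\langle\xi_1,\xi_2\rangle$ | $\langle\xi_1+\xi_2,\xi_0+\xi_1\rangle$ |
|---|---|---|---|
| $\langle\xi_0\rangle$ | 0 | 0 | 0 |
| $\langle\xi_0,\xi_1\rangle$ | 0 | 1 | 1 |
| $\langle\xi_0,\xi_2\rangle$ | 0 | 1 | 1 |

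So $I(U;A^2)=I(U;Z^2)=4/9$, whereas $I(U;Y^2)=3/9$. For the pair source, $I(S^2;U,Z^2)=4/3$ and $\Lambda=\frac43+\frac2{18}+\frac39-\frac49=\frac43$. Thus $L=2/3$ is achievable at rate $H(X|Y)=R_0(0)$. ∎

### B. Rates Above the Minimum

**Proposition 2.** *There are a source with $Z=\emptyset$, a distortion measure, and a level $D$ such that $\inf_RL^*(R,D)<\inf_RL_{\rm in}(R,D)$.*

*Proof:* Let $q$ be a large prime, and take logarithms to base $q$. Let $X=Y_p$ be uniform on $\mathbb F_q^3$, and let $S$ be $X$ erased with probability $1/2$. Let $Y=(\Phi,\Phi(X))$, where $\Phi$ is an independent uniform linear form. A reconstruction is a list of $q$ points, and $d$ indicates that the list misses $X$. Put $D=2q^{-2}$.

Send $X_1+X_2$ for each pair of letters. The decoder then knows both forms $\Phi_1,\Phi_2$ at both letters. This confines each letter to $q$ points unless the forms are linearly dependent, which has probability at most $D$. The leakage is $\frac12\cdot\frac14\cdot3=\frac38$ per letter.

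Now take $(U,V)\in\mathcal P(R,D)$ and put $\imath=-\log P(X|V)$, so that $I(V;S)=(3-\mathsf E\imath)/2$. Two distinct points collide under $\Phi$ with probability $1/q$. Jensen's inequality therefore gives
$$H(\Phi(X)|V,\Phi)\ge-\mathsf E\log(q^{-\imath}+q^{-1})\ge\mathsf E\min\{\imath,1\}-\log2.$$
Since $I(V;Y)\le1-H(\Phi(X)|V,\Phi)$,
$$\Lambda(U,V)\ge I(V;S)-I(V;Y)\ge\tfrac12-\tfrac12\mathsf E[\imath-2]^+-\log2.$$
For fixed $(V,\Phi)$, the decoder's lists cover at most $q^2$ of the $q^3$ points. Hence $\Pr(\imath>2+s)\le\min\{D+q^{-s},q^{1-s}\}$. Integrating the first bound over $0\le s\le1$ and the second over $s>1$ gives $\mathsf E[\imath-2]^+\le D+2/\ln q$. So $L_{\rm in}(R,D)\ge\frac12-o(1)$ as $q\to\infty$, uniformly in $R$. ∎

## Appendix A: Proof of Theorem 1

We may assume that $I(U;Z)\ge I(U;Y)$. Otherwise, replacing $U$ by a constant increases neither $I(S;U,Z)$ nor (4). Then
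$$I(X;U|A)\le I(X;U|Z)\le I(X;U|Y).\tag{13}$$
Fix $\epsilon>0$. Below, $o_\epsilon(1)$ denotes a term that vanishes with $\epsilon$, uniformly in the block lengths.

*Quantization.* Apply the covering lemma [12] to a superposition codebook. For large $m$, this gives functions $M_1,M_2$ of $X^m$ and codewords $u^m(M_1),v^m(M_2)$ such that:

- $M_1$ is a function of $M_2$;
- $H(M_1)\le m(I(X;U)+\epsilon)$ and $H(M_2)\le m(I(X;V)+\epsilon)$;
- for an independent uniform time $Q$, the law of $(X_Q,u_Q,v_Q)$ is within $\epsilon$ of $P_{XUV}$ in total variation.

Given $(X_Q,u_Q,v_Q)$, the other components of letter $Q$ are drawn from $X_Q$ by the source channel. So applying $g$ letter by letter gives distortion at most $D+o_\epsilon(1)$.

For $B\in\{Y,Z,A\}$, put $H_j(B)=H(M_j|B^m)$. Since the source is memoryless,
$$H_1(B)=I(M_1;X^m|B^m)\ge mI(u_Q;X_Q|B_Q),$$
$$H_1(B)=H(M_1)-I(M_1;B^m)\le m\big(I(X;U)+\epsilon-I(u_Q;B_Q)\big).$$
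The same bounds hold for $M_2$ and $V$. By continuity,
$$\tfrac1mH_1(B)=I(X;U|B)+o_\epsilon(1),\qquad \tfrac1mH_2(B)=I(X;V|B)+o_\epsilon(1).\tag{14}$$

*Binning.* Take $k$ independent blocks, so that $n=km$. Put
$$r_1=H_1(Y)+\epsilon,\qquad r_2=H_2(Y)-H_1(Y)+\epsilon.$$
For $j=1,2$, assign each value of $M_j^k$ independently and uniformly to one of $\lceil2^{kr_j}\rceil$ bins. The message $W$ is the pair of bin indices. By the Slepian–Wolf theorem, the decoder recovers $M_1^k$ and then $M_2^k$, with average error probability tending to zero as $k\to\infty$. The rate tends to $I(X;V|Y)+o_\epsilon(1)$.

*Leakage.* For every binning,
$$H(W|Z^n)\le k(H_1(Z)+r_2)+1.\tag{15}$$
Next, fix $(M_2^k,A^n)$, and average over the binning the conditional probability of the realized message given $A^n$. Another value of $M_2^k$ produces the same message with probability at most $2^{-kr_2}$ if it has the same $M_1^k$, and at most $2^{-k(r_1+r_2)}$ otherwise. The average is thus at most
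$$P(M_2^k|A^n)+2^{-kr_2}P(M_1^k|A^n)+2^{-k(r_1+r_2)}.$$
By Jensen's inequality and the law of large numbers, the mean of $H(W|A^n)$ over the binning is at least $k\gamma-o(k)$, where
$$\gamma=\min\{H_2(A),\ H_1(A)+r_2,\ r_1+r_2\}.$$
Since $H(W|A^n)/k$ is bounded, it exceeds $\gamma-\epsilon$ with probability bounded away from zero. For large $k$, some binning has this property and also has error probability at most $\epsilon$.

By (13) and (14), dropping the third entry changes $\gamma/m$ by $o_\epsilon(1)$. Since $I(S^n;W|Z^n)=H(W|Z^n)-H(W|A^n)$, (14) and (15) give, for large $k$,
$$\begin{aligned}\tfrac1nI(S^n;W|Z^n)&\le I(X;U|Z)-I(X;U|A)+[I(X;V|U,Y)-I(X;V|U,A)]^++o_\epsilon(1)\\&=I(U;S|Z)+[I(V;A|U)-I(V;Y|U)]^++o_\epsilon(1).\end{aligned}$$
Adding $I(S;Z)$ proves (5). For other block lengths, we ignore fewer than $m$ letters.

*Cardinalities.* Replace $V$ by $(U,V)$ and take the best $g$. For each $u$, the support lemma [12] leaves $|\mathcal X|+2$ values of $V$ while preserving $P_{X|U=u}$ and, given $U=u$, the distortion, $H(X|V,Y)$ and $H(A|V)-H(Y|V)$. A second application leaves $|\mathcal X|+3$ values of $U$ while preserving $P_X$, the two quantities in (2), $I(S;U,Z)$ and $\Lambda$.

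## Appendix B: Proof of Theorem 2

Take a code satisfying (1). Adjoin $J^n$ to the source letter by letter, and put $\bar X=(X,Y,A,J)$. Let $Q$ be an independent uniform time in $\{1,\dots,n\}$. Source variables without a time index are taken at time $Q$. For subtuples $B,C$ of $\bar X$, define
$$F(B)=\tfrac1nI(W;B^n),\qquad \Omega_{B,C}=(Q,W,B^{Q-1},C_{Q+1}^n).$$
Because $W$ is generated from $X^n$ and the source is memoryless, $\Omega_{B,C}-X-(Y_p,Y,A,J)$. From (1),
$$R+\delta\ge F(\bar X)-F(Y),\qquad L+\delta\ge I(S;Z)+F(A)-F(Z).\tag{16}$$
We use the Csiszár sum identity [12] in the following form.

**Lemma 1.** $F(B)-F(C)=I(\Omega_{B,C};B)-I(\Omega_{B,C};C)$.

*Proof:* By independence of the letters,
$$I(W;B^i,C_{i+1}^n)-I(W;B^{i-1},C_i^n)=I(W,B^{i-1},C_{i+1}^n;B_i)-I(W,B^{i-1},C_{i+1}^n;C_i).$$
Sum over $i$, and use that $Q$ is independent of $(B_Q,C_Q)$. ∎

Put $G=(Y,J)$ and
$$U=\Omega_{Z,Y},\qquad V=\Omega_{G,Y},\qquad T=\Omega_{\bar X,G},\qquad T'=\Omega_{A,G}.$$
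Then $U,V,T'$ are functions of $T$. If $Z$ is a function of $J$, then $U$ is a function of $V$. The pair $(V,Y)$ determines $(Q,W,Y^n)$, which gives (8). By Lemma 1,
$$\begin{aligned}F(\bar X)-F(G)&=I(T;X|Y,J),\\F(G)-F(Y)&=I(V;J|Y),\\F(Y)-F(Z)&=I(U;Y)-I(U;Z),\\F(A)-F(G)&=I(T';A)-I(T';G)\ge-I(T';G|A)\ge-I(T;G|A).\end{aligned}$$
With (16), the first two lines give (7). The last three lines and $F(A)\ge F(Z)$ give (9).

## Appendix C: Proof of Theorem 3

We first check that $L_{\rm in}=L_{\rm low}$ under the ordering. If $Y$ is less noisy than $Z$, a constant $U$ minimizes (4), and the two objectives then agree. If $A$ is less noisy than $Y$, then (3) gives $\Lambda\ge I(S;U,Z)\ge I(S;Z)$, so both objectives equal $\Lambda$.

By Theorem 1, it remains to prove the lower bounds involving $L_{\rm low}$. We do this for an arbitrary source.

*Proof of (a).* Write $R_0=R_0(D)$, and let $(R_0,D,L)\in\mathcal R$. Fix $t\in(0,1)$, and let $J$ be $X$ erased independently with probability $t$. Then (7) reads
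$$R_0+\delta\ge(1-t)I(V;X|Y)+tI(T;X|Y).$$
By (8), $I(V;X|Y)\ge R_0(D+\delta)=R_0-\epsilon$, where $\epsilon\ge0$ vanishes with $\delta$ by lower semicontinuity. Therefore
$$I(T;X|Y)\le R':=R_0+\frac{\delta+\epsilon}{t}.$$
Since $U$ and $V$ are functions of $T$, it follows that $(U,T)\in\mathcal P(R',D+\delta)$. Moreover,
$$I(V;J|Y)\ge(1-t)(R_0-\epsilon),$$
$$I(T;Y,J|A)\le I(T;X|A)=I(T;X|Y)+I(T;Y)-I(T;A).$$
Put $\Delta=R'-(1-t)(R_0-\epsilon)\ge0$. Substituting in (9) and using (4), we obtain
$$L+\delta\ge\max\{I(S;Z),\,\Lambda(U,T)-\Delta\}\ge L_{\rm low}(R',D+\delta)-\Delta.$$
Let $\delta\to0$ with $t$ fixed. Lower semicontinuity gives $L\ge L_{\rm low}(R_0,D)-tR_0$. Now let $t\to0$.

*Proof of (b).* Pass to a coupling that makes $\eta$ admissible. Let $(R,D,L)\in\mathcal R$ and apply (10). Given $(V,A)=(v,a)$, we have $T-X-Y$ with channel $P_{Y|X,A=a}$. Hence
$$\tau=I(T;Y|V,A)\le\eta\,I(T;X|V,A)=\eta(\tau+\sigma),$$
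so $\tau\le\mu\sigma$. Adding $\mu$ times the first inequality in (10) to the second gives
$$L+\mu R+(1+\mu)\delta\ge\max\{I(S;Z),\Lambda(U,V)\}+\mu I(X;V|Y).$$
Here $U-V-X$, and $V$ attains distortion at most $D+\delta$. Reduce the cardinalities and let $\delta\to0$ along a convergent subsequence. The limit of the right-hand side is at least $\min_{R'}\{L_{\rm low}(R',D)+\mu R'\}$.

*Proof of (c).* Take a code satisfying (1) with $D=0$. By Fano's inequality, $H(Y_p^n|W,Y^n)\le n\epsilon$, where $\epsilon$ vanishes with $\delta$. The enlarged message $W'=(W,Y_p^n)$ is still generated from $X^n$. Define $F'$ and $\Omega'$ from $W'$ as in Appendix B, with $J$ constant.

Let $\rho=H(Y_p^n|W)/n$. Then $F'(B)-F(B)\le\rho$ for every $B$, while $F'(Y)-F(Y)\ge\rho-\epsilon$. Thus
$$F'(B)-F'(Y)\le F(B)-F(Y)+\epsilon.\tag{17}$$
Take $V=\Omega'_{A,Y}$ and $U=\Omega_{Z,Y}$. Both $U$ and $Y_p$ are functions of $V$, so the distortion is zero. By Lemma 1, (16) and (17),
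$$I(X;V|Y)\le I(X;\Omega'_{\bar X,Y}|Y)=F'(\bar X)-F'(Y)\le R+\delta+\epsilon,$$
$$\Lambda(U,V)=I(S;Z)+F'(A)-F'(Y)+F(Y)-F(Z)\le L+\delta+\epsilon.$$
Also $I(S;Z)\le L+\delta$. Hence $L_{\rm low}(R+\delta+\epsilon,0)\le L+\delta+\epsilon$, and we let $\delta\to0$.

## Appendix D: Proof of Theorem 4

Only the converse is needed. Subscripts $1,2$ now denote the two parts. Take a code satisfying (1), and write $F(B_1,B_2)=I(W;B_1^n,B_2^n)/n$.

Let $B,C$ belong to one part and $E$ to the other. Since the parts are independent, Lemma 1 applied to the message $(W,E^n)$ gives
$$F(B,E)-F(C,E)=I(\Omega_{B,C},E^n;B)-I(\Omega_{B,C},E^n;C).\tag{18}$$
Put $\tilde Y_1=(Y_1,A_1)$ and $\tilde A_2=(A_2,Y_2)$. By the two Markov chains, replacing $Y_1$ by $\tilde Y_1$, or $A_2$ by $\tilde A_2$, does not change $F$. Define
$$V_1=(\Omega_{\bar X_1,Y_1},\bar X_2^n),\qquad V_2=(\Omega_{\tilde A_2,Y_2},\tilde Y_1^n),\qquad U_2=(\Omega_{Z_2,Y_2},Z_1^n).$$
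Then $V_j-X_j-(Y_{p,j},Y_j,A_j)$, and $U_2$ is a function of $V_2$. Each pair $(V_j,Y_j)$ determines $(Q,W,Y_1^n,Y_2^n)$, so it attains the distortion of the code on part $j$.

For the rate, (16) and (18) give
$$\begin{aligned}R+\delta&\ge[F(\bar X_1,\bar X_2)-F(Y_1,\bar X_2)]+[F(\tilde Y_1,\bar X_2)-F(\tilde Y_1,Y_2)]\\&\ge I(X_1;V_1|Y_1)+I(X_2;V_2|Y_2).\end{aligned}$$
For the leakage, put $\ell=F(A_1,A_2)-F(Z_1,Z_2)$, so that $L+\delta\ge I(S;Z)+\ell$. First,
$$\ell\ge F(Z_1,\tilde A_2)-F(Z_1,Z_2)=I(\Omega_{Z_2,\tilde A_2},Z_1^n;\tilde A_2|Z_2)\ge I(U_2;S_2|Z_2).$$
Second, $\ell$ is the sum of the four left-hand sides in
$$\begin{aligned}F(A_1,A_2)-F(Y_1,A_2)&\overset{(a)}{\ge}I(V_1;A_1)-I(V_1;Y_1),\\F(\tilde Y_1,\tilde A_2)-F(\tilde Y_1,Y_2)&=I(V_2;A_2)-I(V_2;Y_2),\\F(\tilde Y_1,Y_2)-F(Z_1,Y_2)&\ge0,\\F(Z_1,Y_2)-F(Z_1,Z_2)&=I(U_2;Y_2)-I(U_2;Z_2).\end{aligned}$$
For $(a)$, (18) and $X_1-Y_1-A_1$ show that the left-hand side is $-I(\Omega_{A_1,Y_1},A_2^n;Y_1|A_1)$. This is at least $-I(V_1;Y_1|A_1)$, which is the right-hand side.

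Finally, apply the test channels $P_{V_1|X_1}$ and $P_{U_2V_2|X_2}$ independently, and set $V=(V_1,V_2)$ and $U=U_2$. The inequalities above show that $(U,V)\in\mathcal P(R+\delta,D+\delta)$ and
$$L+\delta\ge\max\{I(S;U,Z),\Lambda(U,V)\}.$$
Since $\mathcal R_{\rm in}$ is closed, letting $\delta\to0$ completes the proof.
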